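# Ranking on an arbitrary comparison graph: exact complexity by a least-squares approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy pairwise comparisons are needed to rank $N$ objects when the comparisons are placed in advance on the edges of a graph. Christoforou, Nordio, Tarable and Leonardi proved that $O(\frac N{\epsilon^2}\log\frac N\delta)$ comparisons give an $(\epsilon,\delta)$-PAC ranking on certain sparse graphs of bounded diameter. We determine the complexity of every connected graph, for every analytic preference model, including the Gaussian Thurstone and Bradley–Terry–Luce models. It is of order $m+\epsilon^{-2}(t_{\rm cov}+t_{\rm hit}\log\frac1\delta)$, where $m$ is the number of edges and $t_{\rm cov}$, $t_{\rm hit}$ are the cover and hitting times of the random walk. We also find the exact leading constant as $\epsilon\to0$, when either $\delta$ or $t_{\rm hit}/t_{\rm cov}$ vanishes. An iterated least-squares algorithm attains both results. Finally, we show that they fail for some infinitely differentiable models.

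## 1 Introduction

In tournaments, surveys and crowdsourcing tasks, the pairs of objects that can be compared are often fixed before any answer is collected. These pairs form a graph, and the cost of a reliable ranking depends on its shape. In [1], least-squares (LS) estimation of the object qualities was interpreted through random walks on this graph, which gave sufficient conditions for order-optimal ranking. Here we replace those conditions by a formula for the optimal cost.

### 1.1 System model

There are $N\ge2$ objects with unknown qualities $q_i\in\mathcal Q=[0,B]$. A worker prefers object $i$ to object $j$ with probability $F(q_i-q_j)$. The known *link* $F:[-B,B]\to(0,1)$ is continuously differentiable, with $F'>0$ and $F(-x)=1-F(x)$. We call it *analytic* if it extends holomorphically to a complex neighborhood of $[-B,B]$. The Bradley–Terry–Luce (BTL) link and the Thurstone link with Gaussian noise are analytic.

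The comparison graph $\mathcal G$ is connected and has $m$ edges. Each edge is evaluated $W$ times, and all answers are independent. Parallel edges are allowed, so unequal allocations are included.

A ranking is *$\epsilon$-correct* if $i$ precedes $j$ whenever $q_i>q_j+\epsilon$. A possibly randomized algorithm is $(\epsilon,\delta)$-PAC if, for every $q\in\mathcal Q^N$, its output is $\epsilon$-correct with probability at least $1-\delta$. Let $W^*$ be the smallest $W\ge1$ for which such an algorithm exists. The *complexity* of the graph is
$$\mathsf C^*=mW^*.$$
Throughout, $0<\epsilon\le B/4$ and $0<\delta\le1/4$.

### 1.2 Paper contribution and related work

The main result of [1], its Proposition 4.2, gives $\mathsf C^*=O(\frac N{\epsilon^2}\log\frac N\delta)$ when $m=O(N)$ and the LS operator is bounded in the $\infty$-norm. The second condition forces a bounded diameter, because LS reconstructs the distance from the reference node out of edge differences of size at most one. In particular, it excludes every family of bounded degree. Adaptive algorithms with the same order of complexity are given in [2].

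For fixed graphs, the mean square error is related to the Laplacian spectrum in [3] and to effective resistances in [4]. Entrywise bounds for the BTL model were proved for Erdős–Rényi graphs in [5] and for general graphs in [6], [7]. The resistance bound of [7] requires a compatibility condition, which holds for sufficiently large samples.

The closest recent results also concern the BTL model. Let $\lambda_2$ be the spectral gap of the Laplacian and $R$ the largest effective resistance. Han, Luo and Xu [8] bound the entrywise error by a multiple of $\sqrt{R\log N/W}+\log^2N/(W\lambda_2)$, provided $W\lambda_2\gg\log^2N$. Yang and Ma [9] obtain $\log^{3/2}N/\sqrt{W\lambda_2}$, provided $W\lambda_2\gtrsim\log N$. These bounds can be polynomially far from optimal (Example 3.1).

Our contributions are the following.

- For every analytic link and every graph, we determine $\mathsf C^*$ up to constant factors (Proposition 3.2). The lower bound applies to all ranking algorithms, whether or not they estimate qualities.
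- We determine the leading constant (Proposition 3.3, our main result). For bipartite graphs with $t_{\rm hit}\log\frac1\delta=o(t_{\rm cov})$, it gives $\mathsf C^*\sim4t_{\rm cov}/(I_{\min}\epsilon^2)$, where $I_{\min}$ is the least Fisher information of one comparison.
- Analyticity is a stronger assumption than the differentiability used in [1]. We show that no weaker growth condition on the derivatives of $F$ is sufficient for general graphs (Proposition 3.4).

Several ingredients come from earlier work. The connection between cover times and the Gaussian free field is due to Ding, Lee and Peres [10], and was sharpened by Zhai [11]. Laplacian-preconditioned iterations for ranking appear in [7]. Removing bias by complex randomization goes back to Stefanski [12], and exponentially accurate bias correction is used for heterogeneous ranking in [13]. Our proofs also use a block decomposition in the spirit of [14], a martingale embedding as in [15], and moment-matching priors as in [16].

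Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

### 1.3 Notation

Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $F$ and $B$. The symbols $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$ denote the Euclidean, maximum and operator norms. The Hadamard product is $\odot$, and $g$ is a standard Gaussian vector of the appropriate dimension.

Orient the edges, and let $A$ be the $m\times(N-1)$ incidence matrix with column $N$ removed. Quality vectors are shifted to have last entry zero whenever a matrix acts on them. Put
$$d=Aq,\qquad p=F(d),\qquad L=A^{\mathsf T}A,\qquad V=AL^{-1/2}.$$
Then $V^{\mathsf T}V=\mathrm{Id}$. The squared length of row $v_e$ of $V$ is the effective resistance across $e$. Hence $h:=\max_e|v_e|\le\min(1,\sqrt R)$.

For a vector $w$, let $x(w)=L^{-1/2}w$, completed by $x_N(w)=0$, and set
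$$\|w\|_*=\max_{i,j}|x_i(w)-x_j(w)|\le\sqrt R\,|w|.$$
The vector $x(g)$ is the *Gaussian free field* of $\mathcal G$. Define
$$\gamma=\mathbb E\max_ix_i(g)=\tfrac12\mathbb E\|g\|_*,\qquad \Delta=\gamma+\sqrt{R\log(1/\delta)}.$$
We have $R/(2\pi)\le\gamma^2\le2R\log N$.

Let $t_{\rm hit}$ and $t_{\rm cov}$ be the worst-case expected hitting and cover times of the simple random walk. The commute time identity and [10], [11] give
$$t_{\rm hit}\asymp mR,\qquad t_{\rm cov}\asymp m\gamma^2,\qquad t_{\rm cov}\sim m\gamma^2\ \text{ if }R=o(\gamma^2).\tag{1}$$

Finally, put $a=F'/(F(1-F))$. The Fisher information of one comparison is $I=aF'$, and its minimum on $[-B,B]$ is $I_{\min}$. Write $y_{e,k}\in\{0,1\}$ for the $k$-th answer on edge $e$, and let a bar denote the average over $k$. The normalized information matrix and score are
$$J_q=V^{\mathsf T}\mathrm{diag}(I(d))V,\qquad s_q=V^{\mathsf T}[a(d)\odot(\bar y-p)].$$

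## 2 Least-squares quality estimation with complex weights

The algorithm of [1] applies LS to the distances $F^{-1}(\bar y_e)$. These are biased, and their biases can add up along long paths. We cancel the bias by giving each answer a random complex weight.

Let $F$ be analytic. Choose $r\in(0,1]$ and $\tau,\kappa>0$ so that $F$ is holomorphic near the convex set
$$\mathcal K=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[-B,B])\le3r\}$$
and $|1-\tau F'|\le1-7\kappa$ on $\mathcal K$. With $\Pi$ the projection onto $\mathcal K$, put
$$\widetilde F(\zeta)=F(\Pi\zeta)+(\zeta-\Pi\zeta)/\tau.$$
Then $\widetilde F=F$ on $\mathcal K$, and $\zeta-\tau\widetilde F(\zeta)$ is $(1-7\kappa)$-Lipschitz on $\mathbb C$.

For each answer, independently draw:

- $U_{e,k}$, uniform on $[-\frac12,\frac12]$;
- $z_{e,k}=4\exp(\mathrm i\vartheta)$, where $\vartheta$ has density $(1+\frac12\cos\vartheta)/(2\pi)$ on $[0,2\pi]$.

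The weights satisfy
$$\mathbb Ez_{e,k}=1,\qquad \mathbb Ez_{e,k}^n=0\quad(n\ge2).\tag{2}$$
Starting from $x^0=0$, let $x^{t+1}\in\mathbb C^{N-1}$ minimize $|Ax-\widehat d^{\,t}|^2$, where
$$\widehat d^{\,t}_e=(Ax^t)_e+\frac\tau W\sum_{k=1}^Wz_{e,k}\Big(y_{e,k}+U_{e,k}-\widetilde F\big((Ax^t)_e\big)\Big).\tag{3}$$
The *basic estimate* $\widehat x$ is the limit of this iteration, or zero if there is no limit. Objects are ranked by its real part.

### 2.1 Weight optimization

The optimal constant requires one further weighted LS step. For a small $\theta>0$, divide the answers on each edge into two batches of size $W_1=\lfloor\theta W\rfloor$ and a third batch containing the rest.

1. Compute the basic estimate from the first batch. Let $\check d$ be the real parts of its edge differences, clipped to $[-B,B]$.
2. Compute the basic estimate $\widehat x$ from the second batch.
3. With $\bar y^{(3)}$ the averages of the third batch, solve the LS problem with weights $I(\check d_e)$ and distances
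$$(A\widehat x)_e+\frac{\bar y^{(3)}_e-\widetilde F((A\widehat x)_e)}{F'(\check d_e)}.$$

The real part $\widehat q$ of the solution is the *refined estimate*.

## 3 Analysis of the ranking complexity

We begin with the error of the basic estimate.

**Proposition 3.1.** *Let $F$ be analytic and $W\ge C(1+\gamma)^2$. For every $q\in\mathcal Q^N$ and $t\ge0$, with probability at least $1-e^{-t^2}-e^{-cW/R}$,*
$$\max_{i,j}\big|(\widehat x_i-\widehat x_j)-(q_i-q_j)\big|\le C\,\frac{\gamma+t\sqrt R}{\sqrt W}.$$
*The same bound holds after $O(\log(mW))$ iterations of (3).*

See Appendix B for the proof. A matching lower bound gives the complexity of every graph.

**Proposition 3.2.** *For every analytic link, uniformly in $\mathcal G$, $\epsilon$ and $\delta$, we have $W^*\asymp1+\Delta^2/\epsilon^2$. Equivalently,*
$$\mathsf C^*\asymp m+\frac{t_{\rm cov}+t_{\rm hit}\log(1/\delta)}{\epsilon^2}.\tag{4}$$
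*The lower bound holds for all links, analytic or not.*

See Appendix C for the proof.

To describe the leading constant, let $\eta^q=x(J_q^{-1/2}g)$. This is the free field with conductances $I(q_i-q_j)$. Only objects of nearly equal quality are in danger of being swapped, so we define
$$X_q=\max_{i,j:\ q_i=q_j}(\eta^q_i-\eta^q_j),\qquad 
\Theta=\inf\{t:\ \mathbb P(X_q>t)\le\delta\ \text{ for all }q\in\mathcal Q^N\}.$$

**Proposition 3.3.** *Fix an analytic link. Along any sequence $(\mathcal G,\epsilon,\delta)$ such that*
$$\epsilon\to0,\qquad \Delta/\epsilon\to\infty,\qquad \Delta^2/R\to\infty,\tag{5}$$
*we have*
$$\mathsf C^*=(1+o(1))\,\frac{m\,\Theta^2}{\epsilon^2}.$$
*Sorting the refined estimate, with $\theta\to0$ sufficiently slowly, attains this complexity.*

See Appendix D for the proof.

**Remark 3.1.** The second condition in (5) says that $W^*\to\infty$, so that rounding to an integer does not matter. The third says that $\min(\delta,t_{\rm hit}/t_{\rm cov})\to0$. The tolerance $\epsilon$ may tend to zero arbitrarily slowly compared with the size of the graph.

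### 3.1 Considerations on the graph

By (4), a family of graphs with $m=O(N)$ attains the bound $O(\frac N{\epsilon^2}\log\frac N\delta)$ of [1], uniformly in $\epsilon$ and $\delta$, if and only if $R=O(1)$. Sufficiency follows from $\gamma^2\le2R\log N$. Necessity follows by taking $\delta=1/(4N)$.

**Example 3.1.** Bounded-degree expanders and tori of fixed dimension at least three have $R=O(1)$. They therefore attain the bound of [1], although they violate its hypotheses. On the three-dimensional torus $\lambda_2\asymp N^{-2/3}$, so the hypotheses of [8], [9] require at least order $N^{5/3}\log N$ comparisons. For fixed $\epsilon$ and $\delta$, the true complexity is of order $N\log N$.

**Example 3.2.** Let $\mathcal G$ be bipartite. Assume (5) and $t_{\rm hit}\log\frac1\delta=o(t_{\rm cov})$. Then
$$\mathsf C^*\sim\frac{4\,t_{\rm cov}}{I_{\min}\,\epsilon^2}.$$
Indeed, $J_q\succeq I_{\min}\mathrm{Id}$ and Gaussian concentration give $\Theta\le(2+o(1))\gamma/\sqrt{I_{\min}}$. For the converse, give the two sides constant qualities whose difference minimizes $I$. The maximum of $x(g)$ on each side has variance at most $R$, so on one side its mean is at least $\gamma-2\sqrt R$. The oscillation on that side yields the reverse bound, and (1) finishes the argument.

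The two-dimensional torus has $t_{\rm cov}\sim N\log^2N/\pi$ [17]. For even side length and fixed $\delta$, its complexity as $N\to\infty$ and $\epsilon\to0$ is thus asymptotic to $4N\log^2N/(\pi I_{\min}\epsilon^2)$.

**Example 3.3.** For the star graphs considered in [1], as $N\to\infty$ and $\epsilon\to0$, uniformly in $\delta$,
$$\mathsf C^*\sim\frac{4N}{I_{\min}\,\epsilon^2}\log\frac{N^2}\delta .$$
A union bound gives $\mathbb P(X_q>t)\le N^2e^{-I_{\min}t^2/4}$. For the converse, place all leaves at the least informative distance from the center, and split them into two halves. Ask for a field value above $t/2$ in one half and below $-t/2$ in the other. The leaf values are independent, and the Gaussian tail estimate gives $\Theta^2\sim4\log(N^2/\delta)/I_{\min}$.

### 3.2 Considerations on the link

A link is analytic exactly when its derivatives are bounded by $C^{n+1}n!$. Allowing any faster growth destroys (4).

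**Proposition 3.4.** *Fix $\epsilon\le B/16$, $\delta=1/4$ and an analytic link $F_0$. There is a sequence of graphs with $m\le2N$ and $R\le6$, and hence $t_{\rm cov}=O(N\log N)$, with the following properties.*

*(i) For every positive sequence $(M_n)$ with $(M_n/n!)^{1/n}\to\infty$, there is a $C^\infty$ link $F$ with $\sup|(F-F_0)^{(n)}|\le M_n$ for all $n\ge0$, for which $\mathsf C^*/(N\log N)\to\infty$ along a subsequence.*

*(ii) For every integer $s\ge2$, there is a $C^s$ link for which $\mathsf C^*\ge N^{1+1/(2s)-o(1)}$ along a subsequence.*

See Appendix E for the proof.

## 4 Conclusions

For analytic links, the number of edges, the cover time and the hitting time determine the order of the cost of non-adaptive PAC ranking on any graph. A quantile of the free field determines the leading constant, and iterated LS attains it. We have not identified the constant when both $\delta$ and $t_{\rm hit}/t_{\rm cov}$ stay bounded away from zero. Also, Proposition 3.4 does not exclude that (4) holds for particular non-analytic links.

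## Appendix A: Preliminary results

We use the Gaussian Poincaré, concentration and isoperimetric inequalities, and the inequalities of Sudakov and Anderson, in their standard forms; see, e.g., [19]. Complex vectors are regarded as real vectors of twice the dimension.

Call a random vector $Z$ *$\ell$-dominated* if $\mathbb E\Psi(Z)\le\mathbb E\Psi(\ell g)$ for every convex $\Psi$. We need three standard facts.

- A centered $\ell$-Lipschitz function of a standard Gaussian vector is $\frac\pi2\ell$-dominated (the Maurey–Pisier inequality [18]).
- If $\zeta$ has independent centered entries bounded by one, then $M\zeta$ is $C\|M\|$-dominated for any matrix $M$. In particular, $s_q$ and $J_q^{-1}s_q$ are $CW^{-1/2}$-dominated.
- If $Z$ is $\ell$-dominated and a seminorm satisfies $\|\cdot\|_\circ\le b|\cdot|$, then the Gaussian exponential moment bound gives
$$\mathbb P\big(\|Z\|_\circ>\ell(\mathbb E\|g\|_\circ+tb)\big)\le e^{-t^2/2}.\tag{6}$$

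For $u\in\mathbb R^m$, put $\|u\|_\sharp=\|V^{\mathsf T}\mathrm{diag}(u)V\|$. We have $\|u\|_\sharp\le|u|_\infty$ and, by Cauchy–Schwarz, $\|u\|_\sharp\le h|u|$.

**Lemma A.1.** *Number the edges so that $|v_1|\ge|v_2|\ge\cdots$. With $\Lambda=C(1+\gamma)$,*
$$|v_k|^2\log(k+1)\le\Lambda^2\quad\text{for all }k,\qquad \mathbb E\|g\|_\sharp\le C\Lambda.$$

*Proof.* Let $t=|v_k|\le1$. Each $v_e$ is the difference of the vectors representing the functionals $x_i(\cdot)$ at its two ends. By Sudakov's inequality, these $N$ vectors can be divided into at most $\exp(C\gamma^2/t^2)$ cells of diameter at most $t/4$.

Consider the edges with $|v_e|\ge t$ that join a given ordered pair of cells. Their vectors are within $t/2$ of one another, so they all have component at least $t/2$ along one unit vector. Since $V^{\mathsf T}V=\mathrm{Id}$, there are at most $4/t^2$ of them. Thus $k\le4t^{-2}\exp(2C\gamma^2/t^2)$, which gives the first claim.

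For the second claim, let $n_j=2^{2^j}$ for $j\ge0$. Let $E_j$ be the span of the $v_k$ with $k\le n_j$, and $E_{-1}=\{0\}$. Let $P_j$ be the projection onto $E_j\ominus E_{j-1}$. By the first claim, $P_jv_k\ne0$ implies $|v_k|\le h_j:=2\Lambda2^{-j/2}$.

For $i\le j$, the $(i,j)$ block of $V^{\mathsf T}\mathrm{diag}(g)V$ is
$$Y_{ij}=\sum_kg_kM_k,\qquad M_k=(P_iv_k)(P_jv_k)^{\mathsf T}.$$
The matrices $S_1=\sum M_kM_k^{\mathsf T}$ and $S_2=\sum M_k^{\mathsf T}M_k$ satisfy $S_1\preceq h_j^2P_i$ and $S_2\preceq h_j^2P_j$. Their common trace is at most $h_j^2n_i$. The noncommutative Khintchine inequality [20] gives, for integers $n\ge1$,
$$\mathbb E\|Y_{ij}\|\le C\sqrt n\,\max_{l=1,2}(\operatorname{tr}S_l^n)^{1/(2n)}.$$
Taking $n=2^i$ yields $\mathbb E\|Y_{ij}\|\le C\Lambda2^{-(j-i)/2}$.

The symmetric matrix $(\mathbb E\|Y_{ij}\|)_{i,j}$ therefore has row sums, and hence norm, at most $C\Lambda$. Moreover, $\|Y_{ij}\|$ is $h_j$-Lipschitz in $g$. The expected absolute deviations of all block norms thus sum to at most $2\sum_j(j+1)h_j\le C\Lambda$. The claim follows, because the norm of a block matrix is at most the norm of its matrix of block norms. ∎

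## Appendix B: Proof of Proposition 3.1

Assume $W\ge C_0\Lambda^2$, with $C_0$ sufficiently large. Index the answers by $\alpha=(e,k)$, and put $\xi_\alpha=y_\alpha+U_\alpha-p_e$. These variables are centered, and $|\xi_\alpha|\le3/2$.

Both $\xi_\alpha$ and the angle of $z_\alpha$ are supported on an interval on which their density is at least $c$. By the quantile transform, $\omega=(z,\xi)$ is a coordinatewise $C$-Lipschitz image of a standard Gaussian vector.

**Step 1: the fixed point.** Use the error coordinates $w=L^{1/2}(x-q)$ and $u=Vw$. Put $f_e(u)=\widetilde F(d_e+u_e)-p_e$. Iteration (3) becomes $w\mapsto\Phi_\omega(w)$, where
$$\Phi_\omega(w)=V^{\mathsf T}[u-\tau f(u)]-\tau V^{\mathsf T}[(\bar z-1)\odot f(u)]+\tau V^{\mathsf T}\,\overline{z\xi}.$$
Here the bars are averages over $k$. Let $S(z)=\big\|(|\bar z_e-1|)_e\big\|_\sharp$. The first term of $\Phi_\omega$ is $(1-7\kappa)$-Lipschitz, and by Cauchy–Schwarz the second is $2S(z)$-Lipschitz. Thus $\Phi_\omega$ is a $(1-\kappa)$-contraction for $\omega$ in
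$$\Omega_0=\{(z,\xi)\in\mathbb C^{mW}\times\mathbb R^{mW}:\ |z|_\infty<5,\ |\xi|_\infty<2,\ S(z)<3\kappa\}.$$
Its fixed point $w(\omega)$ is continuous on $\Omega_0$. Define the open set
$$\Omega=\{\omega\in\Omega_0:\ |Vw(\omega)|_\infty<3r\}.$$
By the implicit function theorem, $w$ is smooth on $\Omega$ and holomorphic in $z$. Also, $w(z,0)=0$.

For $\omega\in\Omega$, the entries of $f(Vw(\omega))$ are bounded by $C$. Hence, for $\omega'\in\Omega_0$,
$$|w(\omega')-w(\omega)|\le\kappa^{-1}\big|\Phi_{\omega'}(w(\omega))-\Phi_\omega(w(\omega))\big|\le CW^{-1/2}|\omega'-\omega|.\tag{7}$$
If only one pair $(z_\alpha,\xi_\alpha)$ changes, the bound improves to $C/W$, and $S$ changes by at most $10/W$.

By Kirszbraun's theorem, $w|_\Omega$ has a global $CW^{-1/2}$-Lipschitz extension $\widetilde w$. We may require $\widetilde w(z,0)=0$ for all $z$, because (7) gives $|w(z,\xi)|\le CW^{-1/2}|\xi|$ on $\Omega$.

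The vector $(|\bar z_e-1|)_e$ is $W^{-1/2}$-Lipschitz in $z$, and its entries have mean at most $4/\sqrt W$. Lemma A.1 and (6) give
$$\mathbb P(S>\kappa)\le e^{-cW/h^2}.\tag{8}$$

Let $\mathcal H$ be the class of 1-Lipschitz functions $H:\mathbb C^{N-1}\to\mathbb C$ that vanish at zero and are holomorphic on $\{|Vw|_\infty<3r\}$. The main estimate is the following.

**Lemma B.1.** *We have $\mathbb P(\omega\notin\Omega)\le e^{-cW/h^2}$, and $|\mathbb EH(\widetilde w)|\le C/W$ for every $H\in\mathcal H$.*

We prove it in Steps 2 and 3 by switching on the noise gradually. Let $\omega_s=(z,s\xi)$ for $0\le s\le1$. In these two steps, $w$, $u$ and $\widetilde w$ are evaluated at $\omega_s$, and a dot denotes $d/ds$.

**Step 2: cancellation.** Fix $s$ and $H\in\mathcal H$, and put $Y=H(w)$. Let $G(z,\xi)$ be locally Lipschitz and vanish unless $S\le2\kappa$ and $|u|_\infty\le2r$. Write $|\nabla G|$ for its local Lipschitz constant. We claim that
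$$|\mathbb E[G\dot Y]|\le CW^{-1/2}\big(\mathbb E|\nabla G|^2\big)^{1/2}.\tag{9}$$

For $\omega_s\in\Omega$, differentiation of the fixed point equation gives
$$\dot Y=\sum_\alpha\xi_\alpha z_\alpha H_\alpha,\qquad H_{(e,k)}=\frac\tau W\,\nabla H(w)^{\mathsf T}(\mathrm{Id}-D\Phi)^{-1}v_e.$$
Set $H_\alpha=0$ otherwise. Since $\|(\mathrm{Id}-D\Phi)^{-1}\|\le1/\kappa$ and $V^{\mathsf T}V=\mathrm{Id}$, we have $\sum_\alpha|H_\alpha|^2\le C/W$.

Fix all coordinates except $(z_\alpha,\xi_\alpha)$, and let $\mathbb E_\alpha$ integrate over this pair. Suppose that $G$ is nonzero for some value of the pair. The bounds following (7) then show that $\omega_s\in\Omega$ for all $|z_\alpha|<5$ and $|\xi_\alpha|<2$.

Consequently, $H_\alpha$ is holomorphic in $z_\alpha$ on the disc of radius 5. Its value at $z_\alpha=0$ does not depend on $\xi_\alpha$, since $\Phi$ does not. Expanding in powers of $z_\alpha$ and using (2), we obtain
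$$\mathbb E_\alpha[\xi_\alpha z_\alpha H_\alpha]=\mathbb E[\xi_\alpha]\;H_\alpha\big|_{z_\alpha=0}=0.$$
It follows that
$$\mathbb E[G\dot Y]=\sum_\alpha\mathbb E\big[(G-\mathbb E_\alpha G)\,\xi_\alpha z_\alpha H_\alpha\big].$$
The Poincaré inequality in each pair gives $\sum_\alpha\mathbb E|G-\mathbb E_\alpha G|^2\le C\,\mathbb E|\nabla G|^2$. Cauchy–Schwarz now proves (9).

**Step 3: continuation in $s$.** Take a smooth $\phi:[0,\infty)\to[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Define
$$\psi(u)=\phi\Big(2r^{-2}\sum_e(|u_e|-r)_+^2\Big),\qquad \chi=\phi(S/\kappa)\,\psi(u),$$
with $\chi=0$ when $\omega_s\notin\Omega_0$. Then $\chi$ vanishes unless $S\le2\kappa$ and $|u|_\infty\le2r$.

The sum inside $\psi$ is the squared distance to a convex set. Therefore $\psi$ and its gradient are $C$-Lipschitz, independently of $m$. In particular, $|\nabla\chi|\le CW^{-1/2}$. The derivatives of $\psi$ in $u_e$ vanish when $|u_e|\le r$.

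The function $b(s)=\sup_{H\in\mathcal H}|\mathbb EH(\widetilde w)|$ is continuous, and $b(0)=0$. Suppose that $b\le r/2$ on $[0,s_0]$. The functional $v_e^{\mathsf T}w$ belongs to $\mathcal H$. On this interval, concentration therefore gives
$$\mathbb P(|v_e^{\mathsf T}\widetilde w|\ge r)\le4e^{-cW/|v_e|^2},\qquad \mathbb E|H(\widetilde w)|^4\le C.\tag{10}$$

Let $Y$ be either $H(w)$ or the constant 1. Then
$$\frac d{ds}\mathbb E[\chi Y]=\mathbb E[\chi\dot Y]+\sum_e\mathbb E\big[G_e\dot u_e+G'_e\,\dot u_e^{\,*}\big].$$
Here the superscript $*$ denotes conjugation, and $G_e,G_e'$ equal $\phi(S/\kappa)Y$ times the two Wirtinger derivatives of $\psi$ in $u_e$. Their local Lipschitz constants are at most
$$CW^{-1/2}(1+|Y|)\,\mathbf 1\{\omega_s\in\Omega,\ |u_e|\ge r\}.$$
Apply (9) to the functional $u_e$, and then use (10) and Cauchy–Schwarz. The sum over $e$ has modulus at most
$$\frac CW\sum_ee^{-cW/|v_e|^2}\le\frac CW\,e^{-cW/(2h^2)}\sum_{k\ge1}(k+1)^{-2}.\tag{11}$$
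The last step uses Lemma A.1 and $W\ge C_0\Lambda^2$.

First take $Y=1$. From (8) and (11),
$$\mathbb E\chi\ge1-e^{-cW/h^2}\ge\tfrac12\qquad\text{on }[0,s_0].$$
Next take $Y=H(w)$. By (9), $|\mathbb E[\chi\dot Y]|\le C/W$. Integrating from $s=0$ gives $|\mathbb E[\chi H(\widetilde w)]|\le C/W$.

By the Poincaré inequality, both $\chi$ and $H(\widetilde w)$ have variance at most $C/W$. Hence $|\mathbb E\chi\cdot\mathbb EH(\widetilde w)|\le C/W$, and so $b\le C/W<r/2$ on $[0,s_0]$. By continuity, these estimates extend to $s=1$. Since $\chi=0$ outside $\Omega$, Lemma B.1 follows.

**Step 4: conclusion.** Applying Lemma B.1 to linear functionals gives $|\mathbb E\widetilde w|\le C/W$. Hence $\|\mathbb E\widetilde w\|_*\le C\sqrt R/W\le C\gamma/\sqrt W$. The vector $\widetilde w-\mathbb E\widetilde w$ is $CW^{-1/2}$-dominated, and $w=\widetilde w$ on $\Omega$. The error bound follows from (6) and $h^2\le R$.

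On $\Omega$, the initial point is within $C\sqrt m$ of $w$. After $O(\log(mW))$ iterations, this distance is at most $1/W$. ∎

## Appendix C: Proof of Proposition 3.2

If all quality differences are estimated within $\epsilon$, sorting gives an $\epsilon$-correct ranking. Proposition 3.1 therefore yields $W^*\le C(1+\Delta^2/\epsilon^2)$.

For the lower bounds, extend $F$ to be constant beyond $\pm B$, and set $a=0$ there. Let $q=q^\circ+x(w)$, where $q^\circ$ is fixed and $w\sim\mathcal N(0,\Sigma_0)$ with $\Sigma_0\succ0$. Write $y$ for the answers together with any independent random seeds. The gradient in $w$ of the joint log-density is
$$\varrho=-\Sigma_0^{-1}w+Ws_q.$$

Fix a ranking algorithm. Let $\Psi_y(w)$ be the maximum of $q_j-q_i$ over the pairs for which $i=j$ or the algorithm puts $i$ before $j$. The function $\Psi_y$ is 1-Lipschitz for $\|\cdot\|_*$, and the output is $\epsilon$-correct exactly when $\Psi_y(w)\le\epsilon$.

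The next lemma combines Slepian's interpolation with the integration by parts behind the van Trees inequality.

**Lemma C.1.** *Let $\mu=\mu(y)$ be bounded, let $Z\sim\mathcal N(0,\Sigma)$ be independent of $(w,y)$, and put $D=w-\mu+\Sigma\varrho$. For all $t$ and all $\rho>0$,*
$$\mathbb P\big(\Psi_y(\mu+Z)\ge t\big)\le\mathbb P\big(\Psi_y(w)>t-2\rho\big)+\rho^{-1}\,\mathbb E(\|D\|_*-\rho)_+.$$

*Proof.* Put $Z_s=\mu+(w-\mu)\cos s+Z\sin s$ for $s\in[0,\pi/2]$. Let $f_y$ be smooth with bounded first and second derivatives. Integration by parts in $Z$ and in $w$ gives
$$\mathbb E\langle\nabla f_y(Z_s),Z\rangle=\sin s\;\mathbb E\operatorname{tr}(\Sigma\nabla^2f_y(Z_s)),$$
$$\mathbb E\langle\nabla f_y(Z_s),\Sigma\varrho\rangle=-\cos s\;\mathbb E\operatorname{tr}(\Sigma\nabla^2f_y(Z_s)).$$
Consequently, $\frac d{ds}\mathbb Ef_y(Z_s)=-\sin s\;\mathbb E\langle\nabla f_y(Z_s),D\rangle$.

Let $\varphi$ be nondecreasing and $\rho^{-1}$-Lipschitz. If $\varphi$ and $\Psi_y$ are smooth, we obtain
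$$\frac d{ds}\mathbb E\varphi\big(\Psi_y(Z_s)+\rho\cos s\big)=-\sin s\;\mathbb E\big[\varphi'\cdot(\langle\nabla\Psi_y,D\rangle+\rho)\big]\le\frac{\sin s}\rho\,\mathbb E(\|D\|_*-\rho)_+.$$
Integrate over $s$. The resulting inequality extends to Lipschitz $\varphi$ and $\Psi_y$ by mollification. Finally, take $\varphi$ to be zero below $t-\rho$, one above $t$, and linear in between. ∎

Suppose now that the algorithm is $(\epsilon,\delta)$-PAC.

*The hitting time term.* Take two nodes at resistance $R$, and let $v\in[0,1]^N$ be the voltage with values 1 and 0 at these nodes. Its energy is $1/R$. The quality vectors $B/2\pm2\epsilon v$ require opposite orders of the two nodes. Their answer laws have Kullback–Leibler divergence at most $CW\epsilon^2/R$. By data processing, this divergence is at least $(1-2\delta)\log\frac{1-\delta}\delta$. Hence $W\ge cR\log(1/\delta)/\epsilon^2$.

*The cover time term.* By the previous bound, we may assume $\gamma\ge10\sqrt R$. Apply Lemma C.1 with
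$$q^\circ=0,\quad\mu=0,\quad\Sigma=\Sigma_0=(\epsilon/\gamma)^2\mathrm{Id},\quad t=3\epsilon/2,\quad\rho=\epsilon/4.$$
The variable $\|Z\|_*$ has mean $2\epsilon$ and variance at most $\epsilon^2/100$. Also, $\|Z\|_*=\max(\Psi_y(Z),\Psi_y(-Z))$. By symmetry and Chebyshev's inequality, the left side of the lemma is at least $0.48$.

With probability at least $0.99$ we have $\|w\|_*\le3\epsilon\le B$, so that a translate of $q$ lies in $\mathcal Q^N$. Thus $\mathbb P(\Psi_y(w)>\epsilon)\le0.26$. Finally, $D=(\epsilon/\gamma)^2Ws_q$, which gives $\mathbb E\|D\|_*\le C\epsilon^2\sqrt W/\gamma$.

The lemma yields $0.22\le C\epsilon\sqrt W/\gamma$, that is, $W\ge c\gamma^2/\epsilon^2$. Together with $W^*\ge1$ and (1), this proves the proposition. ∎

## Appendix D: Proof of Proposition 3.3

Concentration gives $\Theta\le C\Delta$. For constant $q$, we have $X_q=\|g\|_*/\sqrt{I(0)}$. The $(1-\delta)$-quantile of $\|g\|_*$ is at least $2\gamma-\sqrt R$ and also at least $c\sqrt{R\log(1/\delta)}$. Hence $\Theta\asymp\Delta$.

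Each $X_q$ is a $C\sqrt R$-Lipschitz function of $g$, and $\Theta/\sqrt R\to\infty$. Since $3\delta\le3/4$, Gaussian isoperimetry shows that, for fixed $\beta>0$ and uniformly in $q$ and $t$,
$$\mathbb P(X_q>t)\le3\delta\quad\Longrightarrow\quad\mathbb P(X_q>t+\beta\Theta)=o(\delta).\tag{12}$$

Throughout this appendix, $W\asymp\Delta^2/\epsilon^2$. Put $\sigma=\Delta/\sqrt W$ and $T=\Delta/\sqrt R$. By (5), $W\to\infty$, $\sigma\to0$ and $T\to\infty$.

Call an event *negligible* if the logarithm of its probability, divided by $T^2$, tends to $-\infty$ uniformly in $q$. Since $\delta\ge e^{-T^2}$, such an event has probability $o(\delta)$. Call a random vector $Z$ *small* if $\{\|Z\|_*>\beta\sigma\}$ is negligible for each fixed $\beta>0$. By (6), every $o(W^{-1/2})$-dominated vector is small.

**Lemma D.1.** *If $\theta\to0$ sufficiently slowly, then $L^{1/2}(\widehat q-q)-J_q^{-1}s_q$ is small.*

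*Proof.* Choose $\theta\to0$ with $(1+\Delta)/\sqrt W=o(\theta^{3/2})$ and $\theta T^2\to\infty$. By Appendix B, outside a negligible event both initial batches lie in their sets $\Omega$ and estimate all quality differences within $\theta$. Condition on such a first batch.

Let $w$ be the error vector of the second batch, $u=Vw$, and $\check J=V^{\mathsf T}\mathrm{diag}(I(\check d))V$. The normal equations give
$$L^{1/2}(\widehat q-q)=\check J^{-1}V^{\mathsf T}\big[a(\check d)\odot(\bar y^{(3)}-p)\big]+\operatorname{Re}H(w),$$
$$H(w)=\check J^{-1}V^{\mathsf T}\big[a(\check d)\odot(F'(\check d)\odot u-f(u))\big].$$
In the first term, replacing $\check d$ by $d$ produces an $O(\theta W^{-1/2})$-dominated difference. After that, replacing $\bar y^{(3)}$ by $\bar y$ produces a difference that is, unconditionally, $O(\sqrt{\theta/W})$-dominated. Both differences are small.

The map $H$ is $C$-Lipschitz, vanishes at zero, and is holomorphic on $\{|Vw|_\infty<3r\}$. Applying Lemma B.1 to its linear projections gives $|\mathbb EH(\widetilde w)|\le C/W_1$.

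On the convex set $\{|Vw|_\infty\le\theta\}$, the map $H$ is $C\theta$-Lipschitz. Let $H^\circ$ be its composition with the projection onto this set. The difference $H(\widetilde w)-H^\circ(\widetilde w)$ is $CW_1^{-1/2}$-Lipschitz in $\omega$ and vanishes with probability at least $1/2$. Chebyshev's inequality in each direction bounds the length of its mean by $CW_1^{-1/2}$. Therefore
$$\|\mathbb EH^\circ(\widetilde w)\|_*\le C\sqrt{R/W_1}=o(\sigma).$$
After centering, $H^\circ(\widetilde w)$ is $C\theta W_1^{-1/2}$-dominated, and $\theta W_1^{-1/2}=o(W^{-1/2})$. Thus $H^\circ(\widetilde w)$ is small. It equals $H(w)$ outside a negligible event. ∎

**Lemma D.2.** *Fix $\nu\in(0,1)$. Uniformly over $q$, thresholds $t$ and seminorms $\|\cdot\|_\circ$,*
$$\mathbb P\big(\|J_q^{-1}s_q\|_\circ>t\big)\le4\,\mathbb P\Big(\sqrt{(1+C\nu)/W}\;\|J_q^{-1/2}g\|_\circ>t\Big)+o(\delta).$$

*Proof.* Independently, let $b_\alpha$ be uniform on $[-1,1]$ with probability $\nu$, and zero otherwise. The vectors $y-p+b$ and $y-p-b$ have the same law, and their average is $y-p$. At the cost of a factor 2 in probability, we may therefore replace $y_\alpha-p_e$ by $\zeta_\alpha=y_\alpha-p_e+b_\alpha$.

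The law of $\zeta_\alpha$ is supported on an interval, where it dominates $c\nu$ times Lebesgue measure. It is thus a $C/\nu$-Lipschitz image of a Gaussian. By the Clark–Ocone formula, we may write
$$\zeta_\alpha=\int_0^1\varphi_\alpha\,dB_\alpha,\qquad|\varphi_\alpha|\le C/\nu,$$
with independent Brownian motions $B_\alpha$. The variables $Q_\alpha=\int_0^1\varphi_\alpha^2\,ds$ are independent and bounded by $C/\nu^2$, with mean $p_e(1-p_e)+\nu/3$.

The modified vector $J_q^{-1}s_q$ is now the terminal value of a continuous martingale with total quadratic variation
$$W^{-1}J_q^{-1}V^{\mathsf T}\mathrm{diag}\big(a(d)^2\odot\bar Q\big)VJ_q^{-1}.$$
Apply Lemma A.1 and (6) to the seminorm $\|\cdot\|_\sharp$. This matrix is at most $\Sigma=(1+C\nu)J_q^{-1}/W$, except with probability $e^{-c_\nu W/R}=o(\delta)$, where $c_\nu>0$ also depends on $\nu$.

Stop the martingale when its quadratic variation is about to violate this bound. Let $M$ be the stopped value and $\Sigma'\preceq\Sigma$ its quadratic variation. Let $M'$ be conditionally centered Gaussian with covariance $\Sigma-\Sigma'$. The martingale identity
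$$\mathbb E\exp\big(\mathrm i\langle v,M\rangle+\tfrac12v^{\mathsf T}\Sigma'v\big)=1$$
shows that $M+M'$ and $M-M'$ both have law $\mathcal N(0,\Sigma)$. Their average is $M$, which costs the second factor 2. ∎

**Upper bound.** Fix $\beta>0$, and take $W=\lceil(1+2\beta)^2\Theta^2/\epsilon^2\rceil$. Fix $\nu>0$ sufficiently small in terms of $\beta$.

By Lemma D.1 and (6), outside a negligible event all quality differences are estimated within $\nu$. Only pairs with $|q_i-q_j|\le\nu$ can then be swapped. Define
$$\|w\|_\circ=\max_{|q_i-q_j|\le\nu}|x_i(w)-x_j(w)|.$$
The probability of an incorrect ranking is at most
$$\mathbb P\big(\|J_q^{-1}s_q\|_\circ>\epsilon-\nu\sigma\big)+o(\delta).$$

Round $q$ using two partitions into half-open intervals of length $2\nu$, shifted from each other by $\nu$. This gives $q',q''\in\mathcal Q^N$ such that every pair with $|q_i-q_j|\le\nu$ is tied in $q'$ or in $q''$. Rounding changes the conductances by a factor $1+O(\nu)$. By Lemma D.2 and Anderson's inequality, the error probability is at most
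$$4\sum_{\tilde q\in\{q',q''\}}\mathbb P\Big(X_{\tilde q}>\frac{\epsilon\sqrt W-\nu\Delta}{1+C\nu}\Big)+o(\delta).$$
For small $\nu$, the threshold is at least $(1+\beta)\Theta$. By (12), the whole expression is $o(\delta)$. Since $\beta$ is arbitrary, $W^*\le(1+o(1))\Theta^2/\epsilon^2$.

**Lower bound.** Fix a small $\beta>0$ and a large $K$, and put $\lambda=K^2/(1+K^2)$. Constants may now depend on $K$.

By (12) and the definition of $\Theta$, there is eventually a vector $q^\circ$ with $\mathbb P(X_{q^\circ}>(1-\beta)\Theta)>3\delta$. Shrink it affinely into $[\sqrt\sigma,B-\sqrt\sigma]^N$. This preserves ties and changes the conductances by a factor $1+o(1)$. By Anderson's inequality, the new vector satisfies
$$\mathbb P\big(X_{q^\circ}>(1-2\beta)\Theta\big)>3\delta.\tag{13}$$

Write $J=J_{q^\circ}$. Use the prior of Appendix C with $\Sigma_0=K^2J^{-1}/W$. The event $\|w\|_*>\sqrt\sigma$ is negligible. Outside it, $q\in\mathcal Q^N$ and $\|J_q^{-1}-J^{-1}\|=o(1)$.

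Let $\widehat w=L^{1/2}(\widehat q-q^\circ)$. By Lemma D.1, the vector $\widehat w-w-J^{-1}s_q$ is small. It remains small if we reset $\widehat w$ to zero on the event $\|\widehat w\|_*>T\sigma$, which is negligible by (6).

For an arbitrary ranking algorithm, apply Lemma C.1 with $\mu=\lambda\widehat w$, $\Sigma=\lambda J^{-1}/W$ and $\rho=\beta\sigma$. Direct substitution gives
$$D=\lambda\,(w+J^{-1}s_q-\widehat w).$$
Thus $D$ is small, and $\mathbb E\|D\|_*^2=O(T^2\sigma^2)$. By Cauchy–Schwarz, the last term in Lemma C.1 is $o(\delta)$.

Among the pairs tied in $q^\circ$, let $\{i,j\}$ maximize $|x_i(Z)-x_j(Z)|$, with ties broken in a fixed order. This pair is independent of $y$ and is unchanged when $Z$ is replaced by $-Z$. We use three facts.

- By (13), the maximum exceeds $\sqrt{\lambda/W}\,(1-2\beta)\Theta$ with probability at least $3\delta$.
- Uniformly over fixed pairs, $|x_i(\mu)-x_j(\mu)|\le\beta\sigma$ with probability $1-o(1)$. Indeed, the contribution of $w+J^{-1}s_q$ is centered with variance $O(R/W)=o(\sigma^2)$, and the remainder is small.
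- Given $y$, one of the two equally likely signs of $Z$ opposes the order that the algorithm assigns to the pair.

Put $t=\sqrt{\lambda/W}\,(1-2\beta)\Theta-\beta\sigma$. These facts give $\mathbb P(\Psi_y(\mu+Z)\ge t)\ge(\frac32-o(1))\delta$. By Lemma C.1,
$$\mathbb P\Big(\Psi_y(w)>\frac{\sqrt\lambda\,(1-2\beta)\Theta-3\beta\Delta}{\sqrt W}\Big)\ge\Big(\frac32-o(1)\Big)\delta.\tag{14}$$
A PAC algorithm, however, satisfies $\mathbb P(\Psi_y(w)>\epsilon)\le\delta+o(\delta)$.

Given $\beta'\in(0,1)$, take $W=\lfloor(1-\beta')\Theta^2/\epsilon^2\rfloor$. For $\beta$ small and $K$ large, the threshold in (14) exceeds $\epsilon$. Hence no PAC algorithm exists for this $W$. None exists for a smaller $W$ either, since answers can be discarded. ∎

## Appendix E: Proof of Proposition 3.4

Let $\mathcal G_M$ have hubs $0,\dots,2M$, with consecutive hubs joined by $M$ internally disjoint paths of length two. Then $N=2M^2+2M+1$ and $m=4M^2$. The series and parallel laws give $R\le6$.

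**Lemma E.1.** *For every analytic link $F_0$ there is $c_0>0$ with the following property. Suppose that*
$$k\ge1/c_0,\qquad\cos(kB/4)=0,\qquad e^{-c_0k}\le\alpha\le c_0k^{-2}.$$
*Take the link $F(x)=F_0(x)+\alpha\sin kx$ and $W=\lfloor c_0k\rfloor$. For some $M$ of order $1/\alpha$, there are two priors on the qualities of $\mathcal G_M$ that require opposite orders of hubs $0$ and $2M$, while their answer laws are within $1/4$ in total variation.*

*Proof.* Constants here depend on $F_0$, $B$ and $\epsilon$, but not on $c_0$. Put
$$b=1/\max F_0',\qquad\nu=b\alpha/2,\qquad M=\lfloor\epsilon/(2\nu)\rfloor+1.$$
For small $c_0$, we have $\epsilon<2M\nu\le B/8$. Under hypothesis $\pm$, give hub $l$ the quality
$$q_l=\frac B2-\frac B4\,\mathbf 1\{l\text{ odd}\}\pm l\nu.$$
Thus $q_{l+1}-q_l=d\pm\nu$, where $d\in\{-B/4,B/4\}$ depends only on the parity of $l$.

Each middle vertex between hubs $l$ and $l+1$ independently receives the quality $q_l+u$. The variable $u\in[-B/8,B/8]$ has density proportional to
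$$f(u)\big(1\pm bF_0'(u-d)\sin k(u-d)\big).\tag{15}$$
Here $f$ is the probability density proportional to $(1-(8u/B)^2)^n$, with $n$ chosen below. All qualities lie in $\mathcal Q$.

Fix an outcome of the $2W$ comparisons on one path. Let $P(p,p')$ be its probability, as a polynomial in the two winning probabilities of the middle vertex. Let $P_0,P_1,P_2$ be the value and the two partial derivatives of $P$ at $(F_0(u),F_0(u-d))$.

Within distance $O(\alpha)$ of this point, the derivatives of order $j\le2$ are $O(W^j)P_0$, because $W\alpha\le1$. Since $W\le k$, Taylor's formula shows that the probability of the outcome given $u$ is
$$P_0+\alpha P_1\sin ku+P_2\big(\alpha\sin k(u-d)\mp\nu F_0'(u-d)\big)+O(k^2\alpha^2)P_0.$$
Multiply the explicit terms by (15), and expand the products of sines. The non-oscillating terms sum to
$$f\Big[P_0\pm P_2F_0'(u-d)\Big(\frac{b\alpha}2-\nu\Big)\pm\frac{b\alpha}2P_1F_0'(u-d)\cos kd\Big]=fP_0.$$

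Each remaining term has the form $f(u)G(u)e^{\mathrm ijku}$ with $j\in\{\pm1,\pm2\}$. The function $fG$ is holomorphic and bounded by $C^{n+W}$ on a fixed neighborhood of the interval, and it vanishes to order $n$ at both ends. Integrating by parts $n$ times and using Cauchy's estimate bounds the integral by $C^{n+W}n!\,k^{-n}$. For $n=\lfloor k/(eC)\rfloor$, this is at most $C^We^{-n}$.

Since $\int fP_0\ge C^{-W}$, the relative contribution of each such term is at most $C^{2W}e^{-n}\le e^{-2c_0k}\le\alpha^2$, for small $c_0$. The same argument shows that (15) integrates to $1+O(\alpha^2)$.

Under either hypothesis, the outcome therefore has probability
$$\big(1+O(k^2\alpha^2)\big)\int fP_0.$$
The $\chi^2$ divergence for one path, and hence its Kullback–Leibler divergence, is $O(k^4\alpha^4)$. Summing over the $2M^2$ independent paths gives $O(k^4\alpha^2)=O(c_0^2)$. Pinsker's inequality completes the proof. ∎

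To obtain a single link, define $F_j=F_{j-1}+\alpha_j\sin k_jx$ recursively. Let $c_j$ be the constant of Lemma E.1 for the analytic link $F_{j-1}$. Set
$$\alpha_j=e^{-c_jk_j/j}\quad\text{in case (i)},\qquad\alpha_j=\frac{k_j^{-s}}{\log k_j}\quad\text{in case (ii)}.$$
In both cases the lemma applies for all sufficiently large $k_j$ with $\cos(k_jB/4)=0$. It supplies a graph with $N_j$ nodes and $m_j$ edges, and a budget $W_j=\lfloor c_jk_j\rfloor$.

Choose the $k_j$ to grow so fast that $F=\lim F_j$ is a link and
$$m_jW_j\sum_{l>j}\alpha_l\le\frac1{20}\qquad\text{for every }j.$$
Under $F$, the two answer laws at stage $j$ are then within $\frac14+\frac1{10}<\frac12$ in total variation. An $(\epsilon,\frac14)$-PAC algorithm would force a distance of at least $\frac12$. Hence $W^*\ge c_jk_j$ on the $j$-th graph.

In case (i), large $k_j$ gives $\log N_j\le3c_jk_j/j$, so $W^*\ge\frac j3\log N_j$. Moreover, for large $k_j$ and simultaneously for all $n\ge0$,
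$$\alpha_jk_j^n\le n!\,(2j/c_j)^n\,e^{-c_jk_j/(2j)}\le2^{-j}M_n,$$
because $\sup_nn!\,(2j/c_j)^n/M_n<\infty$. Summing over $j$ gives the derivative bounds.

In case (ii), require also $\sum_j1/\log k_j<\infty$, so that $F\in C^s$. For sufficiently fast growth, $N_j=k_j^{2s+o(1)}$ and $c_j=k_j^{-o(1)}$. Thus $W^*\ge N_j^{1/(2s)-o(1)}$.

Since $m_j\asymp N_j$, both claims follow. ∎
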